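# Realizability of Restricted Choices with Expansion: Telling Shellable from Non-Partitionable Is NP-Hard

Claude

*Autonomous unpublished manuscript*

*(Including Supplementary Material)*

**Abstract.** A linear order on sets yields a choice function under any restriction of the outputs, but such a function may violate the disjunctive postulates of preferential reasoning and belief revision. We ask when a weak postulate of this kind, expansion, can be kept. For finite structures in which all supersets of realizable sets are inputs and no realizable set contains another, we identify the two basic versions of this question with shellability and partitionability of a simplicial complex. Our main theorem is that it is NP-hard to tell shellable from non-partitionable pure complexes of dimension three. For every fixed $r$, the hardness persists in a larger fixed dimension when outputs may contain $r$ superfluous alternatives. We also prove that partitionability of pure complexes is NP-complete in every fixed dimension at least two, which settles a problem listed by Kaibel and Pfetsch.

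## 1 Introduction

A restricted choice structure $\langle A,\mathbb S,\mathbb E\rangle$ specifies alternatives $A$, inputs $\mathbb S\subseteq\mathcal P(A)$ and realizable outputs $\mathbb E\subseteq\mathbb S$. A choice function $\nabla$ returns a realizable subset of its input whenever there is one. Sauerwald, Skiba, Fermé and Meyer [15] introduced these structures. They showed that a linear order on $\mathbb E$ always provides a choice function, even where no relation on $A$ does.

The passage from alternatives to sets has a cost. A relation on $A$ guarantees *expansion*: a set that is chosen from both $S_1$ and $S_2$ is chosen from $S_1\cup S_2$. An order on sets gives no such guarantee.

**Example 1.1.** A canteen cooks $A=\{\mathtt{soup},\mathtt{bread},\mathtt{rice},\mathtt{curry}\}$ and sells only the meals $E_1=\{\mathtt{soup},\mathtt{bread}\}$ and $E_2=\{\mathtt{rice},\mathtt{curry}\}$. An input is the set of dishes still in stock. From $A\setminus\{\mathtt{soup}\}$ and from $A\setminus\{\mathtt{bread}\}$ a guest must choose $E_2$, so expansion demands $\nabla(A)=E_2$. By symmetry it demands $\nabla(A)=E_1$. Hence no choice function satisfies expansion. ∎

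Expansion is the condition $\hat\gamma$ of Brandt and Harrenstein [3], a version for sets of Sen's $\gamma$ [17]. Given cumulativity, it follows from the rule Or of preferential reasoning [11]. The transfer of restricted choice to preferential reasoning, proposed in [15], therefore meets the following question first: *under which restrictions can expansion be realized?* For AGM operators in epistemic spaces, the corresponding question is answered by simple closure conditions [16]. We show that no efficiently checkable answer exists here, unless $\mathrm P=\mathrm{NP}$.

The question leads to two classical properties of simplicial complexes. Linear choice with expansion corresponds to *shellability*. If linearity is weakened to the reciprocity postulate of [15], one obtains *partitionability*.

Kaibel and Pfetsch [9] listed the complexity of both properties as open. Goaoc, Paták, Patáková, Tancer and Wagner [7] proved that shellability is NP-complete from dimension two on, and Santamaría-Galvis and Woodroofe [14] gave a proof by relative shellings. Partitionability is in NP [12], and to our knowledge its hardness has remained open.

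The known reductions exclude only shellings. Excluding all partitions, while keeping the positive instances shellable, faces a specific obstacle. Pure shellable complexes are Cohen–Macaulay, and in fixed dimension this property can be tested in polynomial time. So unless $\mathrm P=\mathrm{NP}$, such a reduction must produce Cohen–Macaulay complexes that are not partitionable. These were conjectured not to exist until Duval, Goeckner, Klivans and Martin [5] found one in dimension three.

The contributions of this paper are the following.

- **[Characterization]** For finite structures in which every superset of a realizable set is an input, we describe the realizability of expansion by interval partitions (Theorem 3.2).
- **[Gap Theorem]** It is NP-hard to distinguish finite structures that have a linear choice function with expansion from those that have no reciprocal choice function with expansion. This holds even if the latter may exceed a realizable set by any fixed number of alternatives (Theorem 4.1).
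- **[Stronger Postulates]** For explicitly listed finite union-closed structures, realizability of Or is NP-complete. Realizability by a total preorder on the alternatives is decidable in polynomial time (Section 5).
- **[Applications]** Partitionability of pure complexes is NP-complete in each fixed dimension at least two. From dimension three on, every property between shellability and partitionability is NP-hard. We also draw consequences for theory change and Stanley depth (Section 6).

Section 2 fixes notation. Sections 3 to 6 follow the list above, and Section 7 concludes. The reductions for Section 4 are carried out in full in the supplementary material.

## 2 Background on Choice and Simplicial Complexes

All sets are finite. We write $abc$ for $\{a,b,c\}$, and $F-v$ for $F\setminus\{v\}$.

**Restricted Choice.** Let $\langle A,\mathbb S,\mathbb E\rangle$ be a structure with $\emptyset\ne\mathbb E\subseteq\mathbb S$, and let $K\in\mathbb E$ be the fallback value. We always assume that $\mathbb S$ is closed under unions. An input is *feasible* if it has a subset in $\mathbb E$.

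A function $\nabla:\mathbb S\to\mathbb E$ is a *$K$-minimal linear choice function* if there is a linear order on $\mathbb E$ with least element $K$ such that $\nabla(S)$ is the least realizable subset of $S$ for feasible $S$, and $\nabla(S)=K$ otherwise. Such functions satisfy the following postulates from [15].

- **(SS0)** If $S$ is feasible, then $\nabla(S)\subseteq S$.
- **(SS1)** If $\nabla(S)\not\subseteq S$, then $\nabla(S)=K$.
- **(SS2)** If $K\subseteq S$, then $\nabla(S)=K$.
- **(SS3)** If $\nabla(S_1)\subseteq S_2$ and $\nabla(S_2)\subseteq S_1$, then $\nabla(S_1)=\nabla(S_2)$.
- **(SS4)** If $\nabla(S_1)\subseteq S_1\subseteq S_2$, then $\nabla(S_2)\subseteq S_2$.

Postulate (SS3) is *reciprocity*. Together with an acyclicity scheme (SS5) and one further postulate (SS6), these characterize the $K$-minimal linear choice functions [15]. Our proofs use the definition by orders directly.

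**Complexes.** A *complex* $\Delta$ is a non-empty family of sets, its *faces*, that is closed under subsets. Its maximal faces are its *facets*, and $|\Delta|$ is the number of faces. If all facets have $d$ elements, then $\Delta$ is *pure of dimension $d-1$*.

For $R\subseteq T$, the *interval* $[R,T]=\{\sigma\mid R\subseteq\sigma\subseteq T\}$ has *bottom* $R$ and *top* $T$. A complex is *partitionable* if it has a partition into intervals whose tops are facets. A *shelling* is an ordering of the facets such that, for each facet $F$, the subsets of $F$ lying in no earlier facet form an interval $[R,F]$. Shellable complexes are thus partitionable [2, 18].

**Complexity.** Structures are given by listing $A$, $\mathbb S$, $\mathbb E$ and $K$, and complexes by listing their facets. It is *NP-hard to distinguish* two cases if a polynomial-time reduction from an NP-complete problem maps positive instances to the first case and negative instances to the second.

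## 3 Restricted Choice with Expansion

We state the two disjunctive postulates so that they say nothing about inputs on which the fallback is needed.

- **(Exp)** If $\nabla(S_1)=\nabla(S_2)\subseteq S_1\cap S_2$, then $\nabla(S_1\cup S_2)=\nabla(S_1)$.
- **(Or)** If $\nabla(S_1)\subseteq S_1$ and $\nabla(S_2)\subseteq S_2$, then $\nabla(S_1\cup S_2)\subseteq\nabla(S_1)\cup\nabla(S_2)$.

Under the premise of (Exp), postulate (Or) gives $\nabla(S_1\cup S_2)\subseteq S_1$. Hence (Or) and (SS3) imply (Exp). A set of postulates is *realizable* in a structure with fallback $K$ if some $\nabla:\mathbb S\to\mathbb E$ satisfies it.

**Definition 3.1.** A structure is *saturated* if $E\subseteq S\subseteq A$ and $E\in\mathbb E$ imply $S\in\mathbb S$. Its *omission complex* is
$$\Delta(\mathbb E)=\{\sigma\subseteq A\mid \sigma\cap E=\emptyset\text{ for some }E\in\mathbb E\}.$$

Every structure with $\mathbb S=\mathcal P(A)$ is saturated. In a saturated structure, the faces of $\Delta(\mathbb E)$ are exactly the complements of the feasible inputs. For a face $\sigma$ we put
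$$f_\nabla(\sigma)=A\setminus\nabla(A\setminus\sigma).$$
The next theorem adapts the correspondence between nondegenerate violator spaces and partitions of the cube [4].

**Theorem 3.2.** *Let $\langle A,\mathbb S,\mathbb E\rangle$ be saturated and let $K\in\mathbb E$.*

*(a) If $\nabla$ satisfies (SS0), (SS3) and (Exp), then every non-empty fibre $f_\nabla^{-1}(T)$ is an interval with top $T$.*

*(b) The postulates (SS0)–(SS4) and (Exp) are realizable if and only if $\Delta(\mathbb E)$ has an interval partition that includes $[\emptyset,A\setminus K]$ and whose tops are complements of realizable sets.*

*(c) A $K$-minimal linear choice function with (Exp) exists if and only if there is such a partition whose intervals can be ordered so that the union of each initial segment is closed under subsets.*

*Proof.* Write $f=f_\nabla$.

(a) By (SS0) we have $\sigma\subseteq f(\sigma)$. By (Exp) the fibre of $T$ is closed under intersection, so it has a least element $R$ and lies in $[R,T]$. If $R\subseteq\tau\subseteq T$, then $\tau\subseteq f(R)$ and $R\subseteq f(\tau)$. Thus $f(\tau)=T$ by (SS3).

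(b) Necessity follows from (a) and (SS2). Given a partition, let $f(\sigma)$ be the top of the interval containing $\sigma$. This defines $\nabla$ on feasible inputs, and we put $\nabla(S)=K$ on all others. Postulates (SS0), (SS1), (SS2) and (SS4) are immediate. (Exp) holds because intervals are closed under intersection. The premise of (SS3) makes both inputs feasible. For their complements it says that $\tau\subseteq f(\sigma)$ and $\sigma\subseteq f(\tau)$. Then $\sigma\cup\tau$ lies in the intervals of both $\sigma$ and $\tau$, so these intervals coincide.

(c) If $\nabla$ is linear, order the fibres as their outputs are ordered. Enlarging a feasible input cannot move its output to a later position, so initial unions are closed under subsets.

Conversely, let $T_1,\dots,T_n$ be the tops in an order as described. The first interval contains $\emptyset$, so $T_1=A\setmin K$. Order $\mathbb E$ by $A\setminus T_1,\dots,A\setminus T_n$, followed by its remaining members. A face in the $i$th interval lies in $T_i$ and in no earlier $T_j$. Hence this order induces the function constructed in (b). □

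Suppose no realizable set contains another. Then the complements of the realizable sets are the facets of $\Delta(\mathbb E)$. So (b) holds for some $K$ exactly when $\Delta(\mathbb E)$ is partitionable, and (c) holds for some $K$ exactly when it is shellable.

**Example 3.3 (Continued from Example 1.1).** The omission complex of the canteen consists of two disjoint edges and is not partitionable. Adding the meal $E_3=\{\mathtt{bread},\mathtt{curry}\}$ joins the edges into a path. The order $E_1,E_3,E_2$ corresponds to a shelling, so its choice function satisfies (Exp). ∎

The two realizability questions differ. The complex with facets $12,34,45,35$ has the partition $[\emptyset,12],[3,34],[4,45],[5,35]$, but it has no shelling because it is disconnected.

## 4 Complexity of Realizing Expansion

A pure complex $\Delta$ with vertex set $A$ and facets of size $d$ defines a saturated structure, namely
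$$\mathbb S=\{A\setminus\sigma\mid\sigma\in\Delta\},\qquad \mathbb E=\{A\setminus F\mid F\text{ is a facet of }\Delta\}.$$
We call such structures *$d$-omitting*. All their inputs are feasible. For fixed $d$, they can be listed in polynomial time from $\Delta$.

An agent who fails to realize (Exp) may give up linearity, or may ask for some slack in the restriction. For the latter, let
$$\mathbb E^{+r}=\{E\cup D\mid E\in\mathbb E,\ D\subseteq A,\ |D|\le r\}.$$
Our main theorem says that both concessions together do not remove the difficulty.

**Theorem 4.1 (Gap Theorem).** *For every integer $r\ge0$ there is a $d$ such that, for $d$-omitting structures with fallback $K$, it is NP-hard to distinguish the following cases.*

- *(Yes) Some $K$-minimal linear choice function $\nabla:\mathbb S\to\mathbb E$ satisfies (Exp).*
- *(No) No function $\nabla:\mathbb S\to\mathbb E^{+r}$ satisfies (SS0), (SS3) and (Exp).*

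*For $r=0$ one can take $d=4$.*

The combinatorial core is the next statement. In an interval partition, call a face *defective* if the top of its interval is not a facet.

**Theorem 4.2.** *There is a $\delta>0$ such that, for a pure three-dimensional complex $\Delta$ with a given facet $Z$, it is NP-hard to distinguish the following cases.*

- *(Yes) $\Delta$ has a shelling that starts with $Z$.*
- *(No) Every interval partition of $\Delta$ has at least $\delta|\Delta|$ defective faces.*

*Proof (outline).* In *Step 1* we work with complexes in which only designated faces have to be covered. We construct a *valve* with eleven facets. A shelling can pass through it from one triangle to another, but no partition can use it in the opposite direction.

In *Step 2* we use valves to encode a formula. Satisfying assignments give shellings, and partitions with few defects give nearly satisfying assignments.

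In *Step 3* we return to ordinary complexes by gluing polynomially many copies along the undesignated faces. The full proof is in Appendix A. □

Theorem 4.1 follows from Theorem 4.2 by taking joins. If the positive instances need not be shellable, one dimension can be saved.

**Theorem 4.3.** *Partitionability of pure two-dimensional complexes is NP-complete. So is realizability of (SS0)–(SS4) and (Exp) in 3-omitting structures.*

The gap covers all intermediate systems of postulates at once, for instance those that keep (SS5) only for cycles of bounded length.

**Corollary 4.4.** *Let $\Gamma$ be a set of postulates that implies (SS0), (SS3) and (Exp), and that holds for all $K$-minimal linear choice functions satisfying (Exp). Then realizability of $\Gamma$ is NP-hard, already in 4-omitting structures.*

*Proof.* Take $r=0$ in Theorem 4.1. Then $\Gamma$ is realizable in case (Yes) and not realizable in case (No). □

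## 5 Realizability of Stronger Postulates

Corollary 4.4 does not apply to (Or), which needs its own reduction.

**Theorem 5.1.** *Realizability of (SS0)–(SS4) and (Or) is NP-complete, already in 3-omitting structures.*

*Proof.* A table of $\nabla$ is a certificate. For hardness we first reformulate the postulates. Let $f=f_\nabla$ assign to each face a facet containing it. Then (Or) says that $f(\sigma)\cap f(\tau)\subseteq f(\sigma\cap\tau)$. This is equivalent to
$$\sigma\subseteq\tau\ \Longrightarrow\ f(\tau)\setminus\tau\subseteq f(\sigma).\tag{$\star$}$$
To derive $(\star)$, apply (Or) to $\sigma\cup\{v\}$ and $\tau$, where $v\in f(\tau)\setminus\tau$. For the converse, apply $(\star)$ to the inclusions of $\sigma\cap\tau$ in $\sigma$ and in $\tau$.

Condition $(\star)$ also gives (SS3). Indeed, if $\sigma\cup\tau\subseteq f(\sigma)\cap f(\tau)$, then the facet $f(\sigma\cup\tau)$ lies in both $f(\sigma)$ and $f(\tau)$, so all three are equal. In the same way, $f(\emptyset)=A\setminus K$ gives (SS2). The postulates thus amount to $(\star)$ together with $f(\emptyset)=A\setminus K$.

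We reduce from 3-colourability of a graph $G$. Let $Z=\{1,2,3\}$ be a facet on new vertices, and let $K=A\setminus Z$. Give each vertex $u$ of $G$ the list $L(u)=Z$. For each edge $uw$ of $G$ and each $i\in Z$, write $Z=\{i,j,k\}$. Add a vertex $v$ with $L(v)=\{j,k\}$ and the facets $uvi$, $uvj$, $wvi$, $wvk$. Finally, for each vertex $y\notin Z$ and each $i\in L(y)$, add the facet $\{y\}\cup(Z-i)$.

Suppose $f$ exists. By $(\star)$ we have $f(y)=\{y\}\cup(Z-c(y))$ for some $c(y)\in L(y)$. Moreover, the third vertex of $f(uv)$ differs from $c(u)$ and $c(v)$, and likewise for $wv$. If $c(u)=c(w)=i$, this excludes both $c(v)=j$ and $c(v)=k$. So $c$ properly colours $G$.

Conversely, extend a proper colouring $c$ by $c(v)=j$ if $c(u)\neq i$, and by $c(v)=k$ otherwise. Map subsets of $Z$ to $Z$ and facets to themselves, and define $f(y)$ as above. The edges $uv$ and $wv$ now lie in facets whose third vertex avoids the colours of both endpoints. Let $f$ pick these. For $h\in Z-c(y)$ put $f(yh)=f(y)$. For $h=c(y)$ put $f(yh)=\{y\}\cup(Z-h')$ with $h'\in L(y)-h$.

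In all cases $f(\tau)\setminus\tau$ lies in $Z$ and avoids the colours of the vertices in $\tau\setminus Z$. This gives $(\star)$ whenever $|\sigma|\le1$. In the remaining cases $\tau=\sigma$ or $\tau$ is a facet. □

Choice by a total preorder on the alternatives, the form used in AGM revision, is more demanding still. Yet its existence is easy to decide. We impose no condition on $K$ here.

**Proposition 5.2.** *For a finite union-closed structure the following are equivalent, and hence decidable in polynomial time.*

*(a) Some total preorder $\le$ on $A$ has $\min(S,\le)\in\mathbb E$ for all feasible $S$.*

*(b) Every non-empty feasible $S$ has a non-empty subset $E\in\mathbb E$ such that $E\cap T\in\mathbb E\cup\{\emptyset\}$ for all feasible $T\subseteq S$.*

*Proof.* Given (a), take $E=\min(S,\le)$. Given (b), let $S_i$ be the union of the feasible inputs disjoint from $E_0,\dots,E_{i-1}$. While $S_i\neq\emptyset$, it is feasible, and (b) supplies a set $E_i\subseteq S_i$. Rank the alternatives in the levels $E_0,E_1,\dots$, followed by all the rest. A non-empty feasible $T$ meets a first level $E_i$. Then $T\subseteq S_i$, so $\min(T,\le)=T\cap E_i\in\mathbb E$. If $\emptyset$ is feasible, then $\min(\emptyset,\le)=\emptyset\in\mathbb E$. □

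## 6 Applications

### 6.1 Expansion in Theory Change

In [15], a linear choice-based operator $\circ$ *fits* a family $\{\langle A,\mathbb S,\mathbb E_K\rangle\}_{K\in\mathbb S}$ with $K\in\mathbb E_K$ if each map $S\mapsto K\circ S$ is a $K$-minimal linear choice function into $\mathbb E_K$. Every such family has a fitting operator. For operators, (Exp) says that if two accepted inputs lead to the same beliefs, then so does their disjunction.

**Corollary 6.1.** *For an explicitly listed finite union-closed family, it is NP-complete to decide whether some linear choice-based operator fits it and satisfies (Exp) for every $K$.*

*Proof.* The orders form a certificate. For hardness, take a structure and a fallback $K$ from Theorem 4.1. Put $\mathbb E_K=\mathbb E$, and $\mathbb E_{K'}=\mathbb S$ for $K'\ne K$. For such a $K'$, order $\mathbb S$ with $K'$ first and then by decreasing size. This returns $K'$ if $K'\subseteq S$ and $S$ otherwise, which satisfies (Exp). So only the structure at $K$ matters. □

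### 6.2 Partitionability and Stanley Depth

Fix a prime field $\Bbbk$. Pure shellable complexes are Cohen–Macaulay over $\Bbbk$ [18]. By Reisner's criterion [13], a complex is Cohen–Macaulay exactly when the link of each face has no reduced homology below its dimension. In fixed dimension this can be tested in polynomial time.

**Corollary 6.2.** *For pure complexes of fixed dimension $n$, the following hold.*

*(a) If $n\geq2$, partitionability is NP-complete.*

*(b) If $n\ge3$, every property that follows from shellability and implies partitionability is NP-hard.*

*(c) If $n\ge3$, partitionability remains NP-complete for complexes that are Cohen–Macaulay over $\Bbbk$.*

*Proof.* Adding a new vertex to all facets preserves shellability and partitionability. It also preserves non-partitionability, since a partition restricts to the faces containing the new vertex. So (a) and (b) follow from Theorems 4.3 and 4.2.

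For (c), test each output of the reduction for (b). If it is not Cohen–Macaulay, it is a negative instance. Replace it by the three-dimensional non-partitionable Cohen–Macaulay complex of [5], coned $n-3$ times. □

The Stanley depth of the face ring $\Bbbk[\Delta]$ is the largest $s$ such that $\Delta$ has an interval partition whose tops all have at least $s$ elements [8]. The proof of Theorem 4.1 therefore shows that it is NP-hard to approximate Stanley depth within any additive constant.

Joins of Cohen–Macaulay complexes are Cohen–Macaulay. So Lemma A.6, applied to the complex of [5], also shows that depth can exceed Stanley depth by an arbitrarily large amount. In particular, the inequality $\operatorname{sdepth}\ge\operatorname{depth}-1$ considered in [10] fails.

## 7 Conclusion

Linear choice is realizable under every restriction. Once expansion is required, realizability becomes NP-hard. It stays so when linearity is weakened to reciprocity and the restriction is relaxed by a constant number of alternatives. The same construction determines the complexity of partitionability.

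Two questions remain. First, we do not know whether the gap between shellability and non-partitionability is hard in dimension two. Unless $\mathrm P=\mathrm{NP}$, this would require a two-dimensional non-partitionable Cohen–Macaulay complex, whose existence was left open in [5]. Second, our realizable sets are large. Our reductions do not cover the case where they have bounded size and only $\mathbb E$ is listed.

## A Supplementary Material

We prove Theorems 4.1–4.3. Section A.1 introduces marked complexes, and Section A.2 the two basic components. Section A.3 encodes formulas, Section A.4 removes the marks, and Section A.5 assembles the proofs.

### A.1 Background on Formulas and Marked Complexes

A *3CNF-5 formula* has three distinct variables in every clause, and each variable occurs in exactly five clauses. We use the following consequence of the PCP theorem.

**Theorem A.1 (Feige [6]).** *There is an $\eta>0$ such that it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment falsifies at least a fraction $\eta$ of the clauses.*

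A *marked complex* is a pure complex $X$ with a family of non-empty, pairwise incomparable *marked* faces, such that every facet contains a marked face. A face is *active* if it contains a marked face, and *passive* otherwise. The passive faces form a subcomplex, so this is a way of presenting a relative complex [18]. Relative complexes are also the tool of [5, 14].

A *packing* is a family of pairwise disjoint intervals $[R_F,F]$, one for each facet $F$, with all $R_F$ active. The facet $F$ *owns* the faces in its interval. An active face without an owner is *missed*. The marked faces are the minimal active faces, which gives the following rule.

> **(M)** If $F$ owns a marked face $\mu$, then $R_F=\mu$. In particular, no facet owns two marked faces.

Given a list of facets, call a face *old* if it lies in a listed facet. We may *append $F$ with bottom $R$*, where $R\subseteq F$, if

- $R$ is active and not old, and
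- $F-v$ is passive or old for every $v\in R$.

The active faces of $F$ that are not old then form exactly the interval $[R,F]$. A *relative shelling* is a list of all facets built in this way. It yields a packing that misses nothing.

### A.2 Wires and Valves

In this section and the next, facets have four vertices.

**Wires.** A wire connects two disjoint triangles $x_1x_2x_3$ and $y_1y_2y_3$, its *ends*. Take fresh vertices $w_1,w_2,w_3$ and form the sequence
$$x_1,x_2,x_3,w_1,w_2,w_3,y_1,y_2,y_3.$$
The six sets of four consecutive vertices are facets. The seven sets of three consecutive vertices are marked. In our construction, wire facets contain no further marked faces, and the $w_i$ occur in no other facets. Wires have two properties.

> **(W1)** If a packing misses none of the seven triangles, then some end is owned by a facet outside the wire.
>
> **(W2)** If one end is old and no facet of the wire is listed, then all its facets can be appended.

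For (W1), the wire owns at most six of the triangles by (M), and the five inner ones have no other possible owner. For (W2), start at the old end and use the next marked triangle as the bottom. If the far end is already old, the last facet is its own bottom.

**Valves.** Let $a,b,u,c$ be vertices such that the edge $ab$ is marked. The *valve from $abu$ to $abc$* has three fresh vertices $p,q,s$, the marked edges
$$ap,\qquad aq,\ uq,\ cq,\qquad as,\ bs,\ cs,$$
and the eleven facets below. In our construction these facets contain no marked faces other than $ab$ and these seven edges, and $p,q,s$ occur in no other facets.

| No. | Facet $F$ | Bottom $R$ | The triangles $F-v$ for $v\in R$ |
|---|---|---|---|
| 1 | $abpu$ | $ap$ | $bpu$ (passive), $abu$ (assumed old) |
| 2 | $abpq$ | $aq$ | $bpq$ (passive), $abp$ (in 1) |
| 3 | $apuq$ | $uq$ | $apq$ (in 2), $apu$ (in 1) |
| 4 | $aucq$ | $cq$ | $auq$ (in 3), $auc$ (passive) |
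| 5 | $pucq$ | $pcq$ | $ucq$ (in 4), $puq$ (in 3), $puc$ (passive) |
| 6 | $apcq$ | $apc$ | $pcq$ (in 5), $acq$ (in 4), $apq$ (in 2) |
| 7 | $apus$ | $as$ | $pus$ (passive), $apu$ (in 1) |
| 8 | $apcs$ | $cs$ | $aps$ (in 7), $apc$ (in 6) |
| 9 | $abps$ | $bs$ | $aps$ (in 7), $abp$ (in 1) |
| 10 | $bpcs$ | $bcs$ | $pcs$ (in 8), $bps$ (in 9), $bpc$ (passive) |
| 11 | $abcs$ | $abc$ | $bcs$ (in 10), $acs$ (in 8), $abs$ (in 9) |

**Lemma A.2.** *(a) If $abu$ is old and no facet of the valve is listed, then all its facets can be appended. Afterwards $abc$ is old.*

*(b) If a packing misses none of the seven marked edges of the valve, then no facet of the valve owns $abu$.*

*Proof.* (a) Follow the table. If $abc$ is already old, use $abcs$ as the last bottom.

(b) Only facet 1 contains $abu$. By (M) it suffices to show that facet 1 owns $ap$. Every other facet containing $ap$ contains $q$ or $s$.

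Suppose the owner of $ap$ contains $q$. Then it owns $apq$. The owner of $aq$ is a different facet by (M), so it cannot contain $p$. It is therefore $aucq$, which then owns $auq$ and $acq$. For the same reason, the owners of $uq$ and $cq$ cannot contain $a$. Both must be $pucq$, contrary to (M).

Suppose the owner of $ap$ contains $s$. Then it owns $aps$. So the owner of $as$ avoids $p$ and is $abcs$, which then owns $abs$ and $acs$. The owners of $bs$ and $cs$ therefore avoid $a$. Both must be $bpcs$, again contrary to (M). □

### A.3 Formulas to Marked Complexes

Let $\varphi$ be a 3CNF-5 formula with $\ell$ clauses. We define a marked complex $X_\varphi$.

For each clause, take a marked triangle on fresh vertices. For each variable, take six vertex-disjoint *blocks*, numbered $j=0,\dots,5$. Each block has vertices $a,b,c$, with $ab$ marked. For each sign $\varepsilon\in\{+,-\}$, it has two more vertices $u=u^\varepsilon$ and $v=v^\varepsilon$, a valve from $abu$ to $abc$, and the facets
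$$I_j^\varepsilon=abuv,\qquad O_j^\varepsilon=abvc,\qquad J_j^\varepsilon=abuc.$$
The facets $J_0^+$ and $J_0^-$ are left out.

The *port* of one of these facets $F$ is the triangle $F-a$. For every variable and every $j=1,\dots,5$, add the following wires:

- for both signs $\varepsilon$, a wire between the ports of $O_{j-1}^\varepsilon$ and $I_j^\varepsilon$;
- if the $j$th occurrence of the variable has sign $\varepsilon$, a wire between the port of $J_j^\varepsilon$ and the triangle of the clause of that occurrence.

A port is marked if a wire ends there, and is passive otherwise. The following facts can be read off from the definition.

1. A marked port lies in exactly two facets: its own facet and the end facet of its wire. A clause triangle lies only in the end facets of its three wires.
2. The triangle $abv$ lies only in $I_j^\varepsilon$ and $O_j^\varepsilon$. The triangle $abu$ lies only in $I_j^\varepsilon$, in the valve and, for $j\ge1$, in $J_j^\varepsilon$.
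3. No marked triangle contains a vertex $a$ or a fresh vertex of a valve, while every marked edge contains one of these. Hence the assumptions of Section A.2 hold. The triangles $auv$, $avc$ and $auc$ are passive.

Each vertex lies in a bounded number of facets, and $|X_\varphi|\le C\ell$ for an absolute constant $C$.

**Proposition A.3.** *If $\varphi$ is satisfiable, then $X_\varphi$ has a relative shelling.*

*Proof.* Fix a satisfying assignment. We append the facets in two phases.

*Phase 1.* For each variable, let $\varepsilon$ be the sign of its true literal. For $j=0,\dots,5$, do the following.

1. If $j\geq1$, append the wire from the port of $O_{j-1}^\varepsilon$, which is old.
2. Append $I_j^\varepsilon$ with bottom $ab$. Here $auv$ is passive, and the port $buv$ is passive or old.
3. Append the valve of sign $\varepsilon$. Now $abu$, $abv$ and $abc$ are old.
4. Append $O_j^\varepsilon$ and, if $j\ge1$, also $J_j^\varepsilon$. In each of them all triangles except the port are passive or old. If the port is marked, it is not yet old and serves as the bottom. Otherwise the facet is its own bottom.
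5. Append the wire from $J_j^\varepsilon$ to a clause, if there is one.

Every clause has a true literal, so all clause triangles are old after this phase. So is the triangle $abc$ of every block.

*Phase 2.* For each variable, let $\varepsilon$ be the sign of its false literal. For $j=5,\dots,0$, do the following.

1. If $j\ge1$, append the wire from a clause to $J_j^\varepsilon$, if there is one. Then append $J_j^\varepsilon$ with bottom $abu$. This is possible because $abc$ is old, $auc$ is passive, and the port is passive or old.
2. If $j\le4$, append the wire from the port of $I_{j+1}^\varepsilon$, which is old.
3. Append $O_j^\varepsilon$ with bottom $abv$, for the same reasons as in step 1.
4. Append $I_j^\varepsilon$. For $j\ge1$, both $abu$ and $abv$ are old, and the port is the bottom. For $j=0$, the port is passive and $abv$ is old, and $abu$ is the bottom.
5. Append the valve of sign $\varepsilon$.

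Every facet has now been appended exactly once. □

**Proposition A.4.** *If a packing of $X_\varphi$ misses $h$ active faces, then some assignment falsifies at most $15h$ clauses.*

*Proof.* Call a variable *intact* if no active face in its blocks, valves and wires is missed. A face belongs to at most three variables, and each variable occurs five times. So at most $15h$ clauses contain a variable that is not intact.

Make the literal of sign $\varepsilon$ true if $I_0^\varepsilon$ owns the edge $ab$ of block $0$. This happens for at most one sign. If it happens for neither, choose the value arbitrarily. We show that every clause with three intact variables is satisfied.

Say that a facet *exports* if it owns its marked port. By (M), it then owns only the port and itself. Consider an intact variable and a sign $\varepsilon$.

*Claim 1. If $j\ge1$ and one of $J_j^\varepsilon$, $O_j^\varepsilon$ exports, then $O_{j-1}^\varepsilon$ exports.*

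By Fact 2 and Lemma A.2(b), the facet $I_j^\varepsilon$ must own $abu$ or $abv$, respectively. So it does not export, and its port is owned by the wire. By (W1) and Fact 1, the other end of that wire is owned by $O_{j-1}^\varepsilon$.

*Claim 2. If $O_0^\varepsilon$ exports, then the literal of sign $\varepsilon$ is true.*

Block $0$ has no facet $J_0^\varepsilon$. By Fact 2 and Lemma A.2(b), the facet $I_0^\varepsilon$ owns both $abu$ and $abv$. Hence it owns their intersection $ab$.

Now take a clause with three intact variables. Its triangle is owned by a facet of one of its wires. By (W1), the facet $J_j^\varepsilon$ at the other end exports. By the two claims, the corresponding literal of the clause is true. □

### A.4 Marked Complexes to Ordinary Complexes

In [5], many copies of a complex are glued along an induced subcomplex, so that some copy has to be partitioned on its own. Our passive subcomplex is not induced, and gluing along it would identify active faces as well. We therefore let the copies overlap only partially. The indexing is borrowed from replicated secret sharing [19]. The padding of passive faces is similar to a construction in [1].

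**Lemma A.5.** *Fix $d$ and $D$. Let $X$ be a marked complex with facets of size $d$, each vertex lying in at most $D$ facets. In polynomial time one can construct a pure complex $\Delta$ of the same dimension, with a facet $Z$, such that the following hold.*

*(a) If $X$ has a relative shelling, then $\Delta$ has a shelling that starts with $Z$.*

*(b) If some packing of $X$ misses nothing, then $\Delta$ has a partition without defective faces that includes $[\emptyset,Z]$.*

*(c) If every packing of $X$ misses at least $h$ faces, then every interval partition of $\Delta$ has at least $\frac{h}{2(|X|+2^d)}|\Delta|$ defective faces.*

*Proof.* Let $P$ be the set of passive faces. The graph of $X$ has bounded degree. So we can greedily colour its vertices with a bounded number of colours such that distinct vertices at distance at most three get distinct colours.

For each set of colours that occurs as the colour set of a passive face, take the union of all passive faces with exactly that colour set. Call these unions $W_1,\dots,W_k$. The number $k$ is bounded in terms of $d$ and $D$. Every passive face lies in some $W_j$.

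No active face lies in any $W_j$. To see this, let $\tau\subseteq W_j$ be a non-empty face and let $v,v'\in\tau$. Choose passive faces $\sigma\ni v$ and $\sigma'\ni v'$ with the colour set belonging to $W_j$. Every vertex of $\sigma$ is within distance three of every vertex of $\sigma'$. Vertices of equal colour thus coincide, and $\sigma=\sigma'$. Letting $v'$ vary gives $\tau\subseteq\sigma$, so $\tau$ is passive.

*The copies.* Put $N=2|P|$ and $M=N^k$. For $x\in\{1,\dots,N\}^k$ and a vertex $v$, let
$$v^x=\bigl(v,\ (x_j)_{j\,:\,v\notin W_j}\bigr).$$
The map $v\mapsto v^x$ gives an isomorphic copy $X^x$ of $X$. The $M$ copies have two properties.

- If $\tau$ is active, then $\tau^x$ determines every coordinate of $x$. So $\tau^x$ belongs to no other copy.
- If $\sigma$ is passive, then $\sigma^x$ is independent of some coordinate. So the complex $\hat P$ of all copies of passive faces has at most $|P|N^{k-1}=M/2$ faces.

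Take a set $Z=\{z_1,\dots,z_d\}$ of fresh vertices. For $\sigma\in\hat P$ put
$$B_\sigma=\sigma\cup\{z_1,\dots,z_{d-|\sigma|}\}.$$
Let $\Delta$ be generated by the facets of all copies and by all $B_\sigma$. It is pure, has the facet $B_\emptyset=Z$, and satisfies $|\Delta|\le M(|X|+2^d)$. Since $k$ is bounded, the construction takes polynomial time.

(a), (b) List the facets $B_\sigma$ by non-decreasing $|\sigma|$. The face $\sigma$ lies in no earlier one. A subset of $B_\sigma$ that does not contain $\sigma$ lies in $B_{\sigma'}$ for some $\sigma'\subsetneq\sigma$. Hence $B_\sigma$ contributes exactly the interval $[\sigma,B_\sigma]$.

The remaining faces of $\Delta$ are the active faces of the copies, and each belongs to just one copy. So we can continue with the given relative shelling, or the given packing, in one copy after another.

(c) Take an interval partition of $\Delta$. Every facet is the top of its own interval. Distinct intervals have distinct bottoms, so at most $M/2$ intervals have their bottom in $\hat P$. No two copies share a facet. Hence in at least $M/2$ copies all facets have active bottoms.

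In each such copy, the intervals of its facets form a packing, which misses at least $h$ active faces. An active face lies only in facets of its own copy, so every missed face is defective. This gives at least $Mh/2$ defective faces. □

### A.5 Proofs of the Main Theorems

*Proof of Theorem 4.2.* Apply Lemma A.5 to $X_\varphi$, with $\varphi$ as in Theorem A.1. If $\varphi$ is satisfiable, then Proposition A.3 and Lemma A.5(a) give case (Yes).

Suppose instead that every assignment falsifies at least $\eta\ell$ clauses. By Proposition A.4, every packing misses at least $\eta\ell/15$ faces. Since $|X_\varphi|+16\le(C+16)\ell$, Lemma A.5(c) gives case (No) with $\delta=\eta/(30(C+16))$. □

Let $\Delta^{*t}$ be the join of $t$ vertex-disjoint copies of a pure complex $\Delta$. Its faces are the tuples $(\sigma_1,\dots,\sigma_t)$ of faces of $\Delta$, read as disjoint unions. Its facets are the tuples of facets.

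**Lemma A.6.** *Let the facets of $\Delta$ have size $d$.*

*(a) A shelling of $\Delta$ starting with $Z$ yields a shelling of $\Delta^{*t}$ starting with $(Z,\dots,Z)$.*

*(b) If every interval partition of $\Delta$ has at least $\delta|\Delta|$ defective faces, then every interval partition of $\Delta^{*t}$ has a top with at most $dt-\delta t$ elements.*

*Proof.* (a) Order the tuples of facets lexicographically. The first facet containing a given face is found coordinate by coordinate. So the new faces of each facet form a product of intervals, which is an interval.

(b) Let $\sigma$ be a uniformly random face of $\Delta^{*t}$, and let $(T_1,\dots,T_t)$ be the top of its interval. Fix $i$ and all coordinates of $\sigma$ except the $i$th. Every interval of $\Delta^{*t}$ is a product of intervals of $\Delta$. So the $i$th factors of the intervals compatible with the fixed coordinates partition $\Delta$.

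Hence $T_i$ fails to be a facet with probability at least $\delta$. The expected value of $\sum_i(d-|T_i|)$ is therefore at least $\delta t$. □

*Proof of Theorem 4.1.* Take $\Delta$, $Z$ and $\delta$ from Theorem 4.2. Put $t=\lfloor r/\delta\rfloor+1$ and $d=4t$. Output the $d$-omitting structure of $\Delta^{*t}$, with $K$ the complement of $(Z,\dots,Z)$. This takes polynomial time because $t$ is constant. For $r=0$ we have $d=4$.

If $\Delta$ has a shelling starting with $Z$, then Lemma A.6(a) and Theorem 3.2(c) give case (Yes).

Now let $\Delta$ be a negative instance, and suppose that $\nabla:\mathbb S\to\mathbb E^{+r}$ satisfies (SS0), (SS3) and (Exp). The structure $\langle A,\mathbb S,\mathbb E^{+r}\rangle$ is saturated and has the same omission complex $\Delta^{*t}$. By Theorem 3.2(a), this complex has an interval partition whose tops all have at least $d-r$ elements. Since $\delta t>r$, this contradicts Lemma A.6(b). □

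*Proof of Theorem 4.3.* Both problems are in NP, since all faces can be listed in polynomial time. For hardness, modify $X_\varphi$ as follows.

- Delete $b$ from every block and mark the vertex $a$. The facets $I,O,J$ become $auv$, $avc$, $auc$, and their ports become edges.
- Represent clauses by marked edges. A wire is now a sequence $x_1,x_2,w_1,w_2,y_1,y_2$, with four consecutive triples as facets and five consecutive pairs marked.
- Replace each valve by the three facets $acp$, $apq$, $aqc$, with fresh vertices $p,q$ and no new marks.

The result is a marked two-dimensional complex of bounded degree. Property (W1) and Facts 1 and 2 hold with $b$ deleted. The replacement of a valve does not contain $au$, so it cannot own this edge. Therefore the proof of Proposition A.4 applies with $b$ deleted throughout. If $\varphi$ is unsatisfiable, every packing misses some face.

If $\varphi$ is satisfiable, give the facets $I,O,J$ their bottoms from Proposition A.3, with $b$ deleted. Treat the wires in the same order and directions as there. In the replacement of a valve of the true sign, use the intervals
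$$[ac,acp],\qquad[ap,apq],\qquad[aq,aqc].$$
For the false sign use the same intervals, but with $[acp,acp]$ as the first.

In each block, the faces $a$, $au$, $av$ of the true sign are then owned by its facet $I$. The edge $ac$ is owned by the replaced valve of the true sign. For the false sign, $av$ is owned by $O$, and $au$ is owned by $J$, or by $I$ in block $0$. Every marked edge is owned exactly once, as its counterpart was in Proposition A.3. So this is a packing that misses nothing.

Apply Lemma A.5 with $d=3$. If $\varphi$ is unsatisfiable, the resulting complex is not partitionable. If $\varphi$ is satisfiable, it has a partition without defective faces that includes $[\emptyset,Z]$. This proves the first assertion. Theorem 3.2(b), with $K=A\setminus Z$, gives the second. □
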